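# Private Stochastic Approximation at the Optimal Rate without Sample-wise Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private stochastic optimization when convexity, or any other useful structure, holds only for the population objective. Without privacy, one pass of stochastic gradient descent is unaffected by this weakening. Private algorithms that attain the optimal rate for general Lipschitz problems, however, require every sample loss to be convex. We show that this requirement can be dropped. For any bounded stochastic vector field in $d$ dimensions, we give a polynomial-time $(\varepsilon,\delta)$-private algorithm whose population error on $n$ samples is $\tilde O(1/\sqrt n+\sqrt d/(n\varepsilon))$. Under concentrated privacy, the rate is within a factor $O(\sqrt{\log n})$ of the lower bound for linear losses, and within a constant factor outside a polylogarithmic window of dimensions. The algorithm reuses its data and cancels the resulting overfitting by learning weights on the samples.

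## 1 Introduction

Stochastic gradient descent (SGD) follows a vector field

$$F(x)=\mathbb E_{z\sim\mathcal P}[g(x;z)] \tag{1}$$

over a convex set $\mathcal X\subset\mathbb R^d$, using $n$ independent samples from $\mathcal P$. If $\|g\|\le L$ and $\mathcal X$ has diameter $R$, one pass over the data produces iterates with

$$\mathbb E\sup_{x\in\mathcal X}\frac1n\sum_{t=1}^n\langle F(x_t),x_t-x\rangle\lesssim\frac{LR}{\sqrt n}. \tag{2}$$

This inequality uses nothing about the maps $g(\cdot\,;z)$ except boundedness. Learning guarantees then follow from properties of $F$ alone. For example, SGD minimizes a convex population risk even when the sample losses are non-convex, a setting in which regularized empirical risk minimization can fail (Sekhari et al., 2021). It also learns halfspaces under Massart noise (Chandrasekaran et al., 2025; Diakonikolas and Zarifis, 2025). We ask what it costs to obtain (2) under differential privacy.

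**Privacy.** When every sample loss is convex, privacy adds a term of order $\sqrt d/(n\varepsilon)$, up to logarithms (Bassily et al., 2019). Privatizing a single pass directly needs no such assumption, but it adds the *square root* of this term (Kairouz et al., 2021).

**Generalization.** Using all the data at every step reduces the privacy noise to the desired level. The iterates then depend on the samples, so empirical gradients become biased. Convexity of the sample losses controls the resulting overfitting through stability. Without it, the general tool is the transfer theorem for differential privacy, which bounds the bias only by about $\varepsilon$. Adding noise to shrink this bias leaves an error of order $d^{1/4}/\sqrt n$.

**The price of population-level structure.** For constant $\varepsilon$, both general approaches need about $\sqrt d/\alpha^2$ samples to reach error $\alpha$. Convex sample losses need only $1/\alpha^2+\sqrt d/\alpha$. To our knowledge, it has been open whether this polynomial gap is inherent. We show that it is not.

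### 1.1 Main results

We work with $\rho$-zero-concentrated differential privacy ($\rho$-zCDP) and write

$$\alpha_s=\frac1{\sqrt n},\qquad \alpha_p=\frac{\sqrt d}{n\sqrt\rho}.$$

Even linear losses force an error of order $LR\min\{1,\alpha_s+\alpha_p\}$.

- *The optimal rate for arbitrary bounded fields.* Our algorithm, BALLAST, attains the guarantee (2) with right-hand side
$$O\Big(LR\big(\alpha_s+\alpha_p+\sqrt{\alpha_s\alpha_p\log n}\big)\Big).$$
The third term is dominated by the other two unless $n\rho/\log^2n\le d\le n\rho\log^2n$. For instance, when $d=n$ and $\varepsilon$ is constant, the error falls from $\tilde O(n^{-1/4})$ to $\tilde O(n^{-1/2})$.

- *Private data reuse with almost no overfitting.* We answer $T$ adaptive vector queries with the noise level of the ordinary Gaussian mechanism, up to a constant. Apart from this noise, the mean squared distance to the *population* answers is $O(\log^2n/n)$. This bound does not grow with $d$ or $T$.

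- *Consequences.* We obtain guarantees for convex and strongly convex population risks, for convex-concave population games, for pure differential privacy, and for margin halfspaces with Massart noise.

### 1.2 Related work

**Convex sample losses.** The optimal rate has been reached through stability (Bassily et al., 2019, 2020), localization (Feldman et al., 2020) and log-concave sampling (Gopi et al., 2022). Bassily et al. (2023) treat saddle points. Each of these analyses uses convexity or monotonicity for every data point.

**Convex population loss.** The linearized regret bound of Kairouz et al. (2021) applies in our setting and gives $\tilde O(\alpha_s+\sqrt{\alpha_p})$. Salgia et al. (2025) state the optimal rate, up to logarithms, for a distributed problem with a convex population loss. They assume that the gradient noise is sub-Gaussian with variance $O(1/d)$ in every direction, that $n\gtrsim d$, and that $\varepsilon\lesssim1/\sqrt d$. We need none of these conditions. Menart and Nikolov (2025) show that, in high dimension, methods that see only privatized minibatches need about $\sqrt d/\alpha^2$ gradient evaluations. This suggests that data reuse is hard to avoid.

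**Adaptive data analysis.** Privacy implies generalization (Dwork et al., 2015a; Bassily et al., 2016). Tracing attacks show that the overfitting allowed by these theorems can occur (Dwork et al., 2015b). Lyu and Talwar (2025) prove lower bounds for mechanisms that are accurate on both the sample and the population. Our mechanism does not try to be accurate on the sample.

**Techniques.** Our proof borrows several ideas.

- The posterior view of overfitting appears in Rogers et al. (2016), Jung et al. (2020) and Shenfeld and Ligett (2023).
- Fitting a weighted database to noisy answers is the idea of private multiplicative weights (Hardt and Rothblum, 2010). Checking a reused sample against a better-protected one is the idea of the reusable holdout (Dwork et al., 2015a).
- Our weight update is the least-mean-squares rule, analyzed as in Cesa-Bianchi et al. (1996). Our privacy accounting is a case of the Rényi filter of Feldman and Zrnic (2021).
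- The outer loop is an extragradient scheme (Nemirovski, 2004) with an anchored stochastic inner loop, as in Carmon et al. (2019).

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\Pi$ is the projection onto $\mathcal X$, and $\log$ is the natural logarithm. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\tilde O(\cdot)$ also hides logarithms. All maps are assumed measurable.

## 2 Problem Formulation

**Stochastic approximation.** The learner knows a compact convex set $\mathcal X\subset\mathbb R^d$ of diameter at most $R$ and can evaluate a map $g:\mathcal X\times\mathcal Z\to\mathbb R^d$. It receives $n$ independent samples from an unknown distribution $\mathcal P$ on $\mathcal Z$. We make one assumption.

**Assumption 1.** $\|g(x;z)\|\le L$ for all $x$ and $z$.

The map $g(\cdot\,;z)$ may be the gradient of a non-convex Lipschitz loss. It may also be discontinuous, or not a gradient at all.

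**Accuracy.** For output points $x_1,\dots,x_T\in\mathcal X$, the *population regret* is

$$\mathsf{Reg}=\mathbb E\sup_{x\in\mathcal X}\frac1T\sum_{t=1}^T\langle F(x_t),x_t-x\rangle,$$

where $F$ is given by (1). The expectation is over the sample and the algorithm.

**Differential privacy.** Two datasets are neighbors if they differ in one entry. Privacy must hold for all datasets, however they were generated.

**Definition 1** (Bun and Steinke, 2016)**.** An algorithm is $\rho$-zCDP if its output laws $p,p'$ on any two neighbors satisfy $\int p^a(p')^{1-a}\le e^{a(a-1)\rho}$ for all $a>1$.

We use three facts from that paper.

1. A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$.
2. Its output laws on datasets that differ in $k$ entries have KL divergence at most $k^2\rho$.
3. Adding $\mathcal N(0,s^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP.

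Our upper bounds assume $\rho\le1/(9\log n)$. This covers the usual range $\varepsilon\le1$, $\delta\le1/n$, since by the first fact

$$\rho=\frac{\varepsilon^2}{9\log(1/\delta)} \tag{3}$$

gives $(\varepsilon,\delta)$-privacy. With this choice, $\alpha_p=3\sqrt{d\log(1/\delta)}/(n\varepsilon)$.

## 3 Lower Bound

Our benchmark comes from linear losses.

**Proposition 1.** *Let $\rho\le1$ and let $\mathcal X$ be a ball of diameter $R$. For every $\rho$-zCDP algorithm, there is a distribution over $L$-Lipschitz linear losses on which its expected excess population risk is $\Omega(LR\min\{1,\alpha_s+\alpha_p\})$.*

For linear losses, $\mathsf{Reg}$ equals the expected excess risk of the average iterate, so the same bound applies to $\mathsf{Reg}$. The proposition is not new. It is the concentrated-privacy form of standard bounds (Bassily et al., 2014; Bun and Steinke, 2016). Appendix A gives a short proof, so that the comparison with our upper bound involves no hidden logarithms.

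## 4 Algorithm

**Undoing overfitting.** After a $\rho$-zCDP interaction, the empirical mean of an adaptively chosen query can be off by about $\sqrt\rho$. We show that a single reweighting of the sample, which moves a typical weight by $O(\sqrt\rho)$, repairs all the queries at once. These weights depend on $\mathcal P$, so they must be learned.

**Algorithm design.** We learn the weights by online regression against answers computed from a second sample. The regression sees the noise in those answers only through inner products with vectors of norm at most one, so it pays no factor of $d$. The second sample can therefore answer with more noise and overfit less. It is in turn corrected by a third sample. After logarithmically many levels, no correction is needed.

### 4.1 The reweighting cascade

The cascade holds $\bar n$ samples and interacts with an analyst for $T$ rounds. In round $t$, the analyst chooses a query $q_t:\mathcal Z\to\mathbb R^d$ with $\|q_t(z)\|\le1$ for all $z$. The choice may depend on earlier answers and on independent randomness. Write $\mu_t=\mathbb E_{z\sim\mathcal P}[q_t(z)]$.

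The sample is split into blocks $S_0,\dots,S_J$, where $S_j=(z^j_1,\dots,z^j_{N_j})$. Every point starts with weight $w^j_{1,i}=1$. In round $t$, each level $j$ computes

$$m^j_t=\frac1{N_j}\sum_{i=1}^{N_j}w^j_{t,i}\,q_t(z^j_i),\qquad y^j_t=m^j_t+\xi^j_t, \tag{4}$$

with fresh noise $\xi^j_t\sim\mathcal N(0,\sigma_j^2I_d)$. The analyst receives $y^J_t$. Level $0$ never changes its weights. Each level $j\ge1$ moves toward the answer of the level below it:

$$w^j_{t+1,i}=\operatorname{clip}_{[0,2]}\Big(w^j_{t,i}-\eta_j\big\langle q_t(z^j_i),\,m^j_t-y^{j-1}_t\big\rangle\Big). \tag{5}$$

### 4.2 The BALLAST algorithm

Rescale so that $L=R=1$, and assume that $n$ is even. Half of the sample goes to a single cascade that runs throughout. The other half supplies $K$ disjoint batches $V_1,\dots,V_K$ of size $n_v$. There are $K$ epochs of $H$ rounds each, so $T=KH$. Let $I_k$ be the set of rounds in epoch $k$.

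**The exploration stage.** Epoch $k$ runs projected SGD on the cascade's answers, with a weak pull toward an anchor $c_k$.

**The correction stage.** The unused batch $V_k$ then re-estimates the field at the points just visited:

$$h_k=\frac1{n_v}\sum_{z\in V_k}\sum_{t\in I_k}g(x_t;z)+\mathcal N(0,s^2I_d). \tag{6}$$

Only this unbiased estimate moves the anchor. The cascade's residual error therefore acts only over the distance travelled within one epoch.

> **Algorithm 1: BALLAST**
>
> 1. Fix any $c_1\in\mathcal X$.
> 2. For $k=1,\dots,K$:
>    - Set $u=c_k$.
>    - For each $t\in I_k$, in order:
>      - Set $x_t=(1-1/H)u+c_k/H$.
>      - Submit $q_t=g(x_t;\cdot)$ to the cascade and receive $y_t$.
>      - Set $u=\Pi(x_t-\lambda y_t)$.
>    - Compute $h_k$ by (6) and set $c_{k+1}=\Pi(c_k-\lambda h_k/5)$.
> 3. Return $x_1,\dots,x_T$.

### 4.3 Setting the parameters

- The cascade uses $J=\lceil\log_2(2+\bar n\rho)\rceil$ and $N=\lfloor\bar n/(2J)\rfloor$. Its block sizes are $N_0=\dots=N_{J-1}=N$ and $N_J=\bar n-JN$.
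- Its privacy levels, noise levels and learning rates are
$$\rho_j=2^{j-J}\rho,\qquad\sigma_j^2=\frac{16T}{N_j^2\rho_j},\qquad\eta_j=\frac{N\rho_j}{4T}.$$
- BALLAST uses $\bar n=n/2$, $K=\min\{\lceil J\alpha_s/\alpha_p\rceil,\,n/2\}$, $H=\lceil n/K\rceil$, $n_v=\lfloor n/(2K)\rfloor$ and $s^2=2H^2/(n_v^2\rho)$.
- Its step size is $\lambda=2/(T\Gamma)$, where
$$\Gamma^2=8\alpha_s^2+512\alpha_p^2+\frac{1600J^2\alpha_s^2}K+32K\alpha_p^2. \tag{7}$$

### 4.4 Performance guarantees

**Theorem 1.** *Let $\bar n\ge8$, $0<\rho\le1/(9\log\bar n)$ and $T\ge\bar n\rho$. For every analyst, the cascade is $\rho$-zCDP. On an i.i.d. sample, its answers have the form $\mu_t+b_t+\xi_t$, where:*

- *$\xi_t\sim\mathcal N(0,\sigma^2I_d)$ is independent of the sample and of all earlier rounds, and $\sigma^2\le64T/(\bar n^2\rho)$;*
- *$b_t$ is determined before $\xi_t$ is drawn, $\|\mu_t+b_t\|\le2$, and*
$$\frac1T\sum_{t=1}^T\mathbb E\|b_t\|^2\le\frac{400J^2}{\bar n}.$$

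**Theorem 2.** *Suppose that Assumption 1 holds, $n\ge16$ is even, and $0<\rho\le1/(9\log n)$. Then:*

- *BALLAST is $\rho$-zCDP;*
- *its population regret satisfies*
$$\mathsf{Reg}\lesssim LR\,\mathcal E,\qquad\text{where }\ \mathcal E=\alpha_s+\alpha_p+\sqrt{\alpha_s\alpha_p\log n};$$
- *it uses $O(n^2)$ evaluations of $g$, $O(n)$ projections, and $O(n^2d)$ further arithmetic operations and Gaussian draws.*

The proofs are in Appendices B and C.

**Optimality.** We always have $\mathcal E\lesssim(\alpha_s+\alpha_p)\sqrt{\log n}$. If $\alpha_p\ge\alpha_s\log n$ or $\alpha_p\le\alpha_s/\log n$, then $\mathcal E\le2(\alpha_s+\alpha_p)$. Since $\mathsf{Reg}\le LR$ holds trivially, Theorem 2 matches Proposition 1 up to a constant in both regimes. Thus arbitrary bounded fields are essentially no harder to follow privately than constant ones.

**Consequences.** The following statements are proved in Appendix D. None of them assumes that any sample loss is convex.

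**Corollary 1.** *Under the conditions of Theorem 2, the guarantees (a)–(d) are achieved by $\rho$-zCDP algorithms.*

*(a) If $F(x)$ is a subgradient of a convex function $\mathcal L$ at every $x\in\mathcal X$, the expected excess risk is $O(LR\,\mathcal E)$.*

*(b) If $\mathcal L$ is also $\kappa$-strongly convex, the expected excess risk is $O\big(\frac{L^2}\kappa(\alpha_s^2\log^2n+\alpha_p^2)\big)$.*

*(c) If $\mathcal X=\mathcal U\times\mathcal V$ and $F\in\partial_u\mathcal L\times\partial_v(-\mathcal L)$ for a convex-concave $\mathcal L$, the output $(\bar u,\bar v)$ satisfies*
$$\mathbb E\Big[\sup_v\mathcal L(\bar u,v)-\inf_u\mathcal L(u,\bar v)\Big]\lesssim LR\,\mathcal E.$$

*(d) Halfspaces with margin $\gamma$ on the unit ball, under Massart noise of rate at most a known $\nu<1/2$, can be learned properly to expected error $\nu+O(\mathcal E/\gamma)$.*

*(e) In the setting of (a), for every $\varepsilon\le1$, there is an $(\varepsilon,0)$-private algorithm with expected excess risk $\tilde O\big(LR(1/\sqrt n+d/(n\varepsilon))\big)$.*

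## 5 Discussions and Future Work

The usual route to a private population guarantee first approximates empirical quantities and then proves that they generalize. The cascade instead uses privacy to show that the overfitting can be repaired by a small change of weights. Online regression then finds a repair that is nearly as good.

Three questions remain. First, a gap of at most $O(\sqrt{\log n})$ persists when $\alpha_s$ and $\alpha_p$ are within a logarithmic factor of each other, and we do not know whether it is necessary. Second, our guarantees hold in expectation, and Theorem 1 controls the average error over the queries rather than the largest one. Third, we have not tried to reduce the $O(n^2)$ evaluations of $g$.

## A Proof of Proposition 1

The bound $\Omega(LR\alpha_s)$ holds for linear losses without any privacy constraint (Nemirovski and Yudin, 1983). We prove the privacy term.

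Center $\mathcal X$ at the origin, use the loss $-L\langle x,z\rangle$, and set $\pi=\min\{1,\alpha_p/4\}$. Draw $v$ uniformly from $\{\pm1/\sqrt d\}^d$. Let each sample equal $v$ with probability $\pi$ and $0$ otherwise. If the output is $Ru/2$ with $\|u\|\le1$, its excess risk is $\frac12LR\pi(1-\langle u,v\rangle)$.

Let $Q_v$ be the law of $u$ given $v$, and let $Q_0$ be its law on the all-zero dataset. The number of nonzero samples is binomial. Group privacy and convexity of the KL divergence give

$$\mathrm{KL}(Q_v\|Q_0)\le\rho(n\pi+n^2\pi^2)\le\frac{\sqrt{d\rho}}4+\frac d{16}\le\frac{5d}{16}.$$

For fixed $u$ and any $\theta>0$, we have $\mathbb E_ve^{\theta\langle u,v\rangle}\le e^{\theta^2/(2d)}$. The Donsker–Varadhan inequality therefore gives $\theta\,\mathbb E\langle u,v\rangle\le5d/16+\theta^2/(2d)$. Optimizing over $\theta$ yields $\mathbb E\langle u,v\rangle\le\sqrt{5/8}<4/5$. Hence some $v$ has expected excess risk at least $LR\pi/10$. ∎

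## B Proof of Theorem 1

Condition on the analyst's randomness, so that the analyst is deterministic. Let $Y=(y^j_t)_{t,j}$ be the transcript of *all* levels. The query $q_t$ is a function of $Y_{<t}$. By (4) and (5), $w^j_t$ and $m^j_t$ are functions of $(Y_{<t},S_j)$. Given the dataset $S$, the transcript therefore has the positive density

$$p(y\mid S)=\prod_{t=1}^T\prod_{j=0}^J\varphi_j\big(y^j_t-m^j_t(y_{<t},S_j)\big), \tag{8}$$

where $\varphi_j$ is the density of $\mathcal N(0,\sigma_j^2I_d)$.

The hypotheses give $\rho\le1/18$ and $2J\le\bar n$. Consequently,

$$N\ge\frac{\bar n}{4J},\qquad N_J\ge\frac{\bar n}2\ge N,\qquad\eta_j\le\frac14,\qquad\rho_0\le\frac1{\bar n}.$$

### B.1 Privacy

We prove a stronger statement, which the accuracy proof also needs.

**Lemma 1.** *The transcript $Y$ is $\rho_j$-zCDP with respect to changes in the block $S_j$.*

*Proof.* Let $S$ and $S'$ differ in one entry of block $j$, say the first. Fix any value $y$ of the transcript and run the recursion (5) along $y$ on both datasets. The two runs have the same queries and the same targets $y_t^{j-1}$. Drop the superscript $j$, and use primes for the run on $S'$. Define

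$$D_t=m_t-m_t',\qquad\Delta_t=\frac{w_{t,1}q_t(z_1)-w'_{t,1}q_t(z_1')}{N_j},\qquad U_t=\frac1{N_j}\sum_{i\ge2}(w_{t,i}-w'_{t,i})^2.$$

Then $\|\Delta_t\|\le4/N_j$ and

$$D_t-\Delta_t=\frac1{N_j}\sum_{i\ge2}(w_{t,i}-w'_{t,i})\,q_t(z_i).$$

Suppose that $j\ge1$. Clipping is $1$-Lipschitz and $\|q_t\|\le1$, so

$$
\begin{aligned}
U_{t+1}&\le U_t-2\eta_j\langle D_t-\Delta_t,D_t\rangle+\eta_j^2\|D_t\|^2\\
&\le U_t-\eta_j(1-\eta_j)\|D_t\|^2+\eta_j\|\Delta_t\|^2.
\end{aligned}
$$

Summing over $t$ and using $U_1=0$ gives

$$\sum_{t=1}^T\|D_t\|^2\le2\sum_{t=1}^T\|\Delta_t\|^2\le\frac{32T}{N_j^2}=2\sigma_j^2\rho_j. \tag{9}$$

For $j=0$ we have $D_t=\Delta_t$, so (9) holds as well.

Only the level-$j$ factors of (8) differ between $S$ and $S'$. For $a>1$, completing the square in each of them gives

$$p(y\mid S)^a\,p(y\mid S')^{1-a}=\tilde p(y)\exp\Big(\frac{a(a-1)}{2\sigma_j^2}\sum_t\|D_t\|^2\Big).$$

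Here $\tilde p$ is the product (8) with $m_t$ replaced by $am_t+(1-a)m_t'$ at level $j$. This mean depends only on $y_{<t}$, so $\tilde p$ is a probability density. Since (9) holds for every $y$, the integral is at most $e^{a(a-1)\rho_j}$. ∎

The blocks are disjoint and $\rho_j\le\rho$, so the cascade is $\rho$-zCDP.

### B.2 Accuracy

We first construct weights that repair the overfitting. We then show that (5) competes with them, and finally sum over the levels.

For a fixed level $j$, equip $\mathbb R^{N_j}$ with the inner product $\langle w,w'\rangle_j=N_j^{-1}\sum_iw_iw_i'$. Define

$$\Phi_tw=\frac1{N_j}\sum_iw_i\,q_t(z_i),\qquad(\Phi_t^*h)_i=\langle q_t(z_i),h\rangle.$$

These maps are adjoint and have norm at most one. Let $\mathbf 1$ be the all-ones vector.

**Step 1: Repairing weights exist.**

**Lemma 2.** *There is a random vector $w^\star\in[0,2]^{N_j}$, depending on $(Y,S_j)$, such that*

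$$\mathbb E\|w^\star-\mathbf1\|_j^2\le3\rho_j\qquad\text{and}\qquad\mathbb E\|\Phi_tw^\star-\mu_t\|^2\le\frac{12}{N_j}\quad\text{for every }t.$$

*Proof.* Let $p_i(y)=\mathbb E[p(y\mid S)\mid z_1,\dots,z_i]$ be the density of $Y$ given the first $i$ points of block $j$. Set

$$v_i=\frac{p_{i-1}(Y)}{p_i(Y)}.$$

*Moments.* Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. Then $p_{i-1}(y)=\mathbb E[p(y\mid S^{(i)})\mid z_1,\dots,z_i]$. For $a>1$, the function $(p,p')\mapsto p^a(p')^{1-a}$ is jointly convex. Jensen's inequality and Lemma 1 give

$$\mathbb Ev_i^a=\mathbb E\int p_{i-1}^ap_i^{1-a}\le\mathbb E\int p(y\mid S^{(i)})^a\,p(y\mid S)^{1-a}\,dy\le e^{a(a-1)\rho_j}. \tag{10}$$

Also $\mathbb Ev_i=1$. Taking $a=2$ shows that $\mathbb Ev_i^2\le2$ and $\mathbb E(v_i-1)^2\le e^{2\rho_j}-1\le3\rho_j$.

*Unbiasedness.* By Bayes' rule, the law of $z_i$ given $(Y,z_1,\dots,z_{i-1})$ has density $p_i(Y)/p_{i-1}(Y)=1/v_i$ with respect to $\mathcal P$. Since $q_t$ is determined by $Y$,

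$$\mathbb E[v_i\,q_t(z_i)\mid Y,z_1,\dots,z_{i-1}]=\mu_t.$$

For each $t$, the vectors $v_iq_t(z_i)-\mu_t$ are therefore martingale differences in $i$, for the filtration $\sigma(Y,z_1,\dots,z_i)$. Hence

$$\mathbb E\|\Phi_tv-\mu_t\|^2\le\frac1{N_j^2}\sum_i\mathbb Ev_i^2\le\frac2{N_j}.$$

*Truncation.* Set $w_i^\star=\min\{v_i,2\}$. Then $|w^\star_i-1|\le|v_i-1|$, which proves the first claim. Apply (10) with $a=(\log2)/(2\rho_j)\ge2$ to obtain

$$\mathbb E(v_i-w_i^\star)^2\le2^{2-a}\,\mathbb Ev_i^a\le4e^{-(\log2)^2/(4\rho_j)}\le4e^{-1/(9\rho_j)}\le\frac4{\bar n}.$$

Thus $\mathbb E\|\Phi_t(v-w^\star)\|^2\le4/N_j$. The second claim follows from the triangle inequality in $L^2$, since $(\sqrt2+2)^2\le12$. ∎

**Step 2: Each level adds little error.** Define

$$B_j=\frac1T\sum_{t=1}^T\mathbb E\|m_t^j-\mu_t\|^2.$$

**Lemma 3.** *We have $B_0\le30/N$, and $B_j\le B_{j-1}+64/N$ for $1\le j\le J$.*

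*Proof.* At level $0$ we have $m^0_t=\Phi_t\mathbf1$. Lemma 2 gives $B_0\le6\rho_0+24/N\le30/N$.

Now fix $j\ge1$ and take $w^\star$ from Lemma 2. Abbreviate

$$\eta=\eta_j,\quad\tau=\sigma_{j-1},\quad\chi_t=\xi_t^{j-1},\quad e_t=m_t^j-m_t^{j-1},\quad r_t=\Phi_tw^\star.$$

The update (5) is the projection of $w_t-\eta\Phi_t^*(e_t-\chi_t)$ onto $[0,2]^{N_j}$. For every outcome, we therefore have

$$\|w_{t+1}-w^\star\|_j^2\le\|w_t-w^\star\|_j^2-2\eta\langle e_t-\chi_t,\,m_t^j-r_t\rangle+\eta^2\|\Phi_t^*(e_t-\chi_t)\|_j^2. \tag{11}$$

The noise $\chi_t$ is independent of $(S,Y_{<t})$, which determines $\Phi_t$, $w_t$ and $e_t$. Given $(S,Y_{<t})$, each coordinate of $\Phi_t^*\chi_t$ has mean zero and variance at most $\tau^2$. Hence

$$\mathbb E\|\Phi_t^*(e_t-\chi_t)\|_j^2\le\mathbb E\|e_t\|^2+\tau^2,\qquad\mathbb E\Big\|\sum_t\Phi_t^*\chi_t\Big\|_j^2\le T\tau^2.$$

The comparator $w^\star$ depends on the whole transcript, so its correlation with $\chi_t$ must be bounded. Since $\mathbb E\langle\chi_t,m^j_t-\Phi_t\mathbf1\rangle=0$, the Cauchy–Schwarz inequality gives

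$$2\sum_t\mathbb E\langle\chi_t,m^j_t-r_t\rangle=2\,\mathbb E\Big\langle\sum_t\Phi_t^*\chi_t,\ \mathbf1-w^\star\Big\rangle_j\le2\tau\sqrt{3T\rho_j}\le\frac{3\rho_j}\eta+\eta T\tau^2.$$

Sum (11) over $t$, divide by $\eta$, and take expectations. As $w_1=\mathbf 1$, we get

$$2\sum_t\mathbb E\langle e_t,m^j_t-r_t\rangle\le\frac{6\rho_j}\eta+2\eta T\tau^2+\eta\sum_t\mathbb E\|e_t\|^2. \tag{12}$$

On the other hand,

$$
\begin{aligned}
2\langle e_t,m_t^j-r_t\rangle&=\|m_t^j-\mu_t\|^2-\|m_t^{j-1}-\mu_t\|^2+\|e_t\|^2-2\langle e_t,r_t-\mu_t\rangle\\
&\ge\|m_t^j-\mu_t\|^2-\|m_t^{j-1}-\mu_t\|^2+\tfrac12\|e_t\|^2-2\|r_t-\mu_t\|^2.
\end{aligned}
$$

Insert this in (12). Since $\eta\le1/2$, the terms in $\|e_t\|^2$ can be dropped. Using Lemma 2, $\eta=N\rho_j/(4T)$ and $\tau^2=32T/(N^2\rho_j)$, we obtain

$$B_j-B_{j-1}\le\frac{24}{N_j}+\frac{6\rho_j}{\eta T}+2\eta\tau^2\le\frac{24+24+16}N.\qquad∎$$

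**Step 3: Summing over the levels.** Set $b_t=m_t^J-\mu_t$ and $\xi_t=\xi_t^J$. Lemma 3 gives

$$B_J\le\frac{94J}N\le\frac{400J^2}{\bar n}.$$

The weights lie in $[0,2]$, so $\|m^J_t\|\le2$. Finally, $N_J\ge\bar n/2$ gives $\sigma_J^2\le64T/(\bar n^2\rho)$. This proves Theorem 1. ∎

## C Proof of Theorem 2

We keep the normalization $L=R=1$. Note that $n\le T\le2n$ and $n_v\ge n/(4K)$.

**Computation.** Each round evaluates $g$ at $n/2$ samples and takes $O(nd)$ further operations. The correction stages use $KHn_v\le n^2$ evaluations in total. There are $T+K$ projections.

**Privacy.** Suppose first that the changed sample belongs to the cascade. The rest of BALLAST is then an analyst, and Theorem 1 applies.

Suppose instead that it belongs to $V_k$. Nothing computed before $h_k$ depends on it. The statistic in (6) has sensitivity at most $2H/n_v$, so $h_k$ is $\rho$-zCDP. Later steps use $V_k$ only through $h_k$.

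**Accuracy.** The batches $V_k$ are independent of the cascade's sample, so they count as the analyst's randomness. Theorem 1 gives $y_t=\mu_t+b_t+\xi_t$, with

$$\mu_t=F(x_t),\qquad\frac{d\sigma^2}T\le256\alpha_p^2,\qquad\frac1T\sum_t\mathbb E\|b_t\|^2\le800J^2\alpha_s^2. \tag{13}$$

Let $\zeta_k=h_k-\sum_{t\in I_k}\mu_t$. The batch $V_k$ is independent of everything computed before $h_k$. So the $\zeta_k$ are martingale differences, and

$$\frac1{T^2}\sum_k\mathbb E\|\zeta_k\|^2\le\frac K{T^2}\Big(\frac{H^2}{n_v}+ds^2\Big)\le4\alpha_s^2+32K\alpha_p^2. \tag{14}$$

**Step 1: The exploration stage.** Fix an epoch $k$, and write $c=c_k$ and $c^+=c_{k+1}$. In this step and the next, sums run over $t\in I_k$. Let $u_t$ and $u_t^+$ be the values of $u$ before and after round $t$. The projection step gives

$$2\lambda\langle y_t,x_t-c^+\rangle\le\|x_t-c^+\|^2-\|u_t^+-c^+\|^2+\lambda^2\|y_t\|^2.$$

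The definition of $x_t$ gives

$$
\begin{aligned}
\|x_t-c^+\|^2&=\big(1-\tfrac1H\big)\|u_t-c^+\|^2+\tfrac1H\|c-c^+\|^2-\tfrac1H\big(1-\tfrac1H\big)\|u_t-c\|^2\\
&\le\|u_t-c^+\|^2+\tfrac1H\|c-c^+\|^2-\tfrac1H\|x_t-c\|^2.
\end{aligned}
$$

The epoch starts from $u=c$, so telescoping yields

$$2\lambda\sum_t\langle y_t,x_t-c^+\rangle\le2\|c-c^+\|^2-\frac1H\sum_t\|x_t-c\|^2+\lambda^2\sum_t\|y_t\|^2.$$

Write $x_t-c^+=(x_t-c)+(c-c^+)$. Young's inequality gives

$$-2\lambda\langle b_t,x_t-c^+\rangle\le\frac{\|x_t-c\|^2+\|c-c^+\|^2}H+2\lambda^2H\|b_t\|^2,$$

$$-2\lambda\Big\langle\sum_t\xi_t,\,c-c^+\Big\rangle\le\|c-c^+\|^2+\lambda^2\Big\|\sum_t\xi_t\Big\|^2.$$

Since $\mu_t=y_t-b_t-\xi_t$, the last three displays combine to give

$$
\begin{aligned}
2\lambda\sum_t\langle\mu_t,x_t-c^+\rangle\le{}&4\|c-c^+\|^2-2\lambda\sum_t\langle\xi_t,x_t-c\rangle\\
&+\lambda^2\Big(\sum_t\|y_t\|^2+2H\sum_t\|b_t\|^2+\Big\|\sum_t\xi_t\Big\|^2\Big).
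\end{aligned}\tag{15}
$$

**Step 2: The correction stage.** For every $x\in\mathcal X$, optimality of the projection that defines $c^+$ gives

$$2\lambda\langle h_k,c^+-x\rangle\le5\big(\|c-x\|^2-\|c^+-x\|^2-\|c-c^+\|^2\big).$$

Also $-2\lambda\langle\zeta_k,c^+-c\rangle\le\|c-c^+\|^2+\lambda^2\|\zeta_k\|^2$. Therefore

$$
\begin{aligned}
2\lambda\sum_t\langle\mu_t,c^+-x\rangle\le{}&5\big(\|c-x\|^2-\|c^+-x\|^2\big)-4\|c-c^+\|^2\\
&+\lambda^2\|\zeta_k\|^2-2\lambda\langle\zeta_k,c-x\rangle.
\end{aligned}\tag{16}
$$

**Step 3: Summing over the epochs.** Add (15) and (16), so that the terms in $\|c-c^+\|^2$ cancel, and sum over $k$. The resulting inequality holds for all $x\in\mathcal X$ simultaneously.

The terms $\langle\xi_t,x_t-c_k\rangle$ and $\langle\zeta_k,c_k-c_1\rangle$ have mean zero and do not involve $x$. The remaining noise term satisfies $\langle\sum_k\zeta_k,x-c_1\rangle\le\|\sum_k\zeta_k\|$. Taking the supremum over $x$ and then the expectation gives

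$$T\cdot\mathsf{Reg}\le\frac5{2\lambda}+\frac{\lambda W}2+\mathbb E\Big\|\sum_k\zeta_k\Big\|,$$

where

$$W=T(4+d\sigma^2)+2H\sum_{t=1}^T\mathbb E\|b_t\|^2+Td\sigma^2+\sum_k\mathbb E\|\zeta_k\|^2.$$

By (7), (13) and (14), we have $W\le T^2\Gamma^2$. The $\zeta_k$ are orthogonal in $L^2$, so $\mathbb E\|\sum_k\zeta_k\|\le\sqrt W$. With $\lambda=2/(T\Gamma)$, it follows that $\mathsf{Reg}\le4\Gamma$.

Finally, the choice of $K$ gives

$$K\alpha_p^2\le\alpha_p^2+J\alpha_s\alpha_p,\qquad\frac{J^2\alpha_s^2}K\le J\alpha_s\alpha_p+\frac{2J^2}{n^2}.$$

Since $J\lesssim\log n$, we conclude that $\Gamma\lesssim\mathcal E$. ∎

## D Proof of Corollary 1

**Parts (a) and (c).** Output the average of the iterates of BALLAST. In (a), we have $\mathcal L(x_t)-\mathcal L(x)\le\langle F(x_t),x_t-x\rangle$. In (c), with $x_t=(u_t,v_t)$ and $x=(u,v)$, we have $\mathcal L(u_t,v)-\mathcal L(u,v_t)\le\langle F(x_t),x_t-x\rangle$. In both cases, average over $t$, apply Jensen's inequality, take the supremum over $x$, and use Theorem 2.

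**Part (b).** Give the whole sample to a cascade with $T=n$, and query it with $q_t=g(x_t;\cdot)/L$. Update

$$x_{t+1}=\Pi\Big(x_t-\frac{4L}{\kappa(t+1)}\,y_t\Big).$$

Let $x^\star$ be the minimizer, $A_t=\mathbb E\|x_t-x^\star\|^2$ and $G^2=L^2(4+d\sigma^2)$. Combine the projection inequality, strong convexity, and the bound

$$L\langle b_t,x^\star-x_t\rangle\le\frac\kappa4\|x_t-x^\star\|^2+\frac{L^2}\kappa\|b_t\|^2.$$

This gives

$$\mathbb E[\mathcal L(x_t)-\mathcal L(x^\star)]\le\frac\kappa8\big((t-1)A_t-(t+1)A_{t+1}\big)+\frac{2G^2}{\kappa(t+1)}+\frac{L^2}\kappa\mathbb E\|b_t\|^2.$$

Multiply by $t$ and sum. The first term telescopes to a nonpositive number. The average of the $x_t$ with weights proportional to $t$ thus has expected excess risk at most

$$\frac{4G^2}{\kappa T}+\frac{2L^2}{\kappa T}\sum_t\mathbb E\|b_t\|^2.$$

Theorem 1 gives the claim.

**Part (d).** An example is $z=(\phi,l)$ with $\|\phi\|\le1$ and $l\in\{\pm1\}$. By assumption, some unit vector $x^\star$ satisfies $|\langle x^\star,\phi\rangle|\ge\gamma$ almost surely, and

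$$\mathbb E[l\mid\phi]=\beta(\phi)\operatorname{sgn}\langle x^\star,\phi\rangle,\qquad\beta(\phi)\ge\beta:=1-2\nu.$$

We use the field of Chandrasekaran et al. (2025) on the unit ball, with $\operatorname{sgn}0=1$:

$$g(x;z)=\frac{(\beta\operatorname{sgn}\langle x,\phi\rangle-l)\,\phi}{|\langle x,\phi\rangle|+\gamma},\qquad\|g\|\le\frac2\gamma.$$

We repeat their short calculation. Put $a=\langle x,\phi\rangle$ and $a^\star=\langle x^\star,\phi\rangle$. Then

$$
\mathbb E[\langle g(x;z),x-x^\star\rangle\mid\phi]=
\begin{cases}
(\beta-\beta(\phi))\dfrac{|a|-|a^\star|}{|a|+\gamma}\ \ge\ \beta-\beta(\phi)&\text{if }\operatorname{sgn}a=\operatorname{sgn}a^\star,\\[2ex]
(\beta+\beta(\phi))\dfrac{|a|+|a^\star|}{|a|+\gamma}\ \ge\ \beta+\beta(\phi)&\text{otherwise.}
\end{cases}
$$

In both cases the lower bound equals $2(\Pr[\operatorname{sgn}a\ne l\mid\phi]-\nu)$. So $\langle F(x),x-x^\star\rangle\ge2(\operatorname{err}(x)-\nu)$, where $\operatorname{err}(x)$ is the classification error of $x$. A uniformly random iterate of BALLAST therefore has expected error at most $\nu+\mathsf{Reg}/2$.

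**Part (e).** We use the standard device of mixing with the uniform distribution on a finite set. Let

$$\mathcal G=\Big\{c_1+\frac{R}{n\sqrt d}\,k:\ k\in\mathbb Z^d,\ \|k\|_\infty\le\lceil n\sqrt d\rceil\Big\},\qquad M=|\mathcal G|\le(5n\sqrt d)^d.$$

Set $\delta=\varepsilon/(2nM)$, and run the algorithm of (a) with $(\varepsilon/2,\delta)$-privacy, using (3). Round its output to $\mathcal G$. With probability $1/n$, replace the result by a uniform point of $\mathcal G$.

Every grid point now has probability at least $1/(nM)$. Its probabilities $\pi,\pi'$ under neighboring datasets satisfy

$$\pi\le e^{\varepsilon/2}\pi'+\delta\le(e^{\varepsilon/2}+\varepsilon/2)\,\pi'\le e^\varepsilon\pi'.$$

Output the projection of the grid point onto $\mathcal X$. The function $\mathcal L$ is $L$-Lipschitz on $\mathcal X$, so rounding and mixing add $O(LR/n)$ to the risk. For this choice of $\delta$,

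$$\alpha_p\lesssim\frac{d\sqrt{\log(nd/\varepsilon)}}{n\varepsilon},$$

and the claim follows from (a). ∎
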